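# The Slowest Cascade: Sharp Bounds on the Duration of Contagions with a Given Hazard Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaman, Lemonnier and Vayatis showed that the spectral radius of the Laplace Hazard matrix limits how early an information cascade can explode. We determine how far this result can be made two-sided. Consider weighted directed networks with $n$ nodes, independent transmissions and hazard radius at most a fixed $\rho>1$. We prove that the largest possible expected number of generations of a cascade is $(I(\rho)+o(1))\,n/\ln n$, where $I(\rho)>0$ is the value of a scalar control problem. For discrete-time cascades, the same constant gives the worst-case time at which the influence comes within $o(n)$ of its final value. In continuous time, with a common delay law of finite mean and no atom at zero, a super-critical cascade can remain sub-critical up to time $T_n$ if and only if $T_n=o(n/\ln n)$. Our main inequality is non-asymptotic. It also shows that cascades last $O(n^{1/3})$ generations in expectation when the hazard radius is at most $1+O(n^{-1/3})$.

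## 1 Introduction

A decision maker facing an epidemic or a viral campaign needs to know how soon it may become large, and also how long it may go on. Information cascade models [4, 5] make both questions precise. Since the network is rarely known in detail, one would like answers that depend on a few summary quantities.

For the first question, the relevant quantities are spectral. The *hazard radius* bounds the final size of a cascade on any network [2, 3]. Scaman, Lemonnier and Vayatis [1] refined it into a function $\rho(s)$, which bounds the influence at every time. Under a mild regularity condition, they deduced that a single influencer reaches only $o(n)$ nodes before time $\ln n/(2\rho^{-1}(1))$. They present $\rho(s)$ as characterizing the explosion time, but their bounds go in one direction. It is natural to ask for the best bound in the other direction.

Earlier work on duration mostly concerns specific networks. Super-critical epidemics last a time of order $\ln n$ in homogeneous populations [6] and, under tail conditions, on configuration models [7]. The effect of network structure was explored numerically in [8]. The closest result for general graphs that we know of is due to Nachmias and Peres [9]: in bond percolation with maximum degree $d\ge3$ and $p\le(1+O(n^{-1/3}))/(d-1)$, clusters have diameter $O(n^{1/3})$ in probability. We are not aware of a sharp worst-case bound above the threshold.

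In this paper, we solve the extremal problem with its leading constant, for every fixed hazard radius $\rho>1$ and among directed networks with independent transmissions. An asymptotically slowest network is a corridor of logarithmic width. It is classical that logarithmic width can sustain percolation [10], and our analysis of the corridor is a standard exit-time argument [11]. The main work is to show that no other network is slower, whatever its cycles, hubs or weights. To do so, we couple one attempt to extinguish the cascade for each possible deadline, and we bound the total entropy cost of all the attempts by the hazard radius.

Section 2 describes the model and defines $I(\rho)$. Section 3 states the bounds and the matching construction, and Section 4 applies them to particular models. The proofs are collected at the end.

## 2 Information Cascades and Their Duration

### 2.1 Influence and generations

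Let $\mathcal V$ be a set of $n$ nodes. Each ordered pair $(u,v)$ of distinct nodes has a transmission time $\tau_{uv}\in[0,+\infty]$. These times are independent, and $\mathbb P(\tau_{uv}=\infty)>0$. The edge $(u,v)$ is *open* if $\tau_{uv}<\infty$.

A nonempty set $A$ of influencers is infected at time $0$. Any other node is infected at the smallest total transmission time of a path from $A$. The *influence* $\sigma_A(T)$ is the expected number of nodes infected by time $T$, and $\sigma_A(\infty)$ is its limit.

The *generation* $S_t$ is the set of nodes whose shortest open path from $A$ has $t$ edges. We write $D$ for the number of nonempty generations, so that $S_t\neq\emptyset$ if and only if $t<D$.

The cascade has *mean delay at most $\mu$* if $\mathbb E[\tau_{uv}\mid\tau_{uv}<\infty]\le\mu$ on every edge. It has *fixed transmission pattern $p$* if all these conditional laws equal $p$. The *discrete-time cascade* has the pattern $\delta_{T_0}$, with $T_0>0$.

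### 2.2 The hazard radius

As in [1, 2], the hazard matrix and the hazard radius are
$$H_{uv}=-\ln\mathbb P(\tau_{uv}=\infty),\qquad H_{vv}=0,\qquad \rho_H=\rho\Big(\frac{H+H^\top}{2}\Big).$$
In the notation of [1], $\rho_H=\rho(0)$. For a fixed pattern, $\rho(s)=\rho_H\,\hat p(s)$, where $\hat p$ is the Laplace transform of $p$.

### 2.3 The extinction barrier

Let $\phi(h)=1-e^{-h}$. For $z\in[0,1]$ and $h\ge0$, put
$$K(z,h)=z\ln\frac{z}{\phi(h)}+(1-z)\ln\frac{1-z}{1-\phi(h)}\quad\text{if }z<\phi(h),$$
and $K(z,h)=0$ otherwise. This is the large deviation cost of infecting at most a fraction $z$ of a population exposed to hazard $h$.

**Definition 1.** *For $\rho>0$ and an integer $m\ge1$, let*
$$I_m(\rho)=\min\Big\{\sum_{j=1}^mK(a_j,\rho a_{j-1})\ :\ a_j\in[0,1],\ a_0=1,\ a_m=0\Big\}.\tag{1}$$
*These numbers are non-increasing in $m$. Their limit $I(\rho)$ is the* extinction barrier.

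For $\rho>1$, let $\gamma$ be the positive solution of $\gamma=\phi(\rho\gamma)$.

**Proposition 1.** *For $\rho>1$,*
$$0<\int_0^\gamma\ln\frac{(e^{\rho x}-1)(1-x)}{x}\,dx\le I(\rho)\le\rho .$$

## 3 Theoretical bounds for the duration of a cascade

### 3.1 Upper bounds on the number of generations and the saturation time

Our main inequality needs no assumption on the delays.

**Theorem 1.** *Let $\rho>0$ and $\rho_H\le\rho$. For every set of influencers and every integer $m\ge1$,*
$$\mathbb E[D]\,\ln\frac{\mathbb E[D]}{m}\le n\,I_m(\rho).\tag{2}$$
*In particular, $\mathbb E[D]\le(I(\rho)+o(1))\,n/\ln n$ for fixed $\rho>1$.*

A bound in expectation would still allow a cascade to die early half of the time and to take twice as long otherwise. The next theorem excludes this as far as the influence is concerned.

**Theorem 2.** *Fix $\rho>1$, $c>I(\rho)$ and a transmission pattern of mean $\mu\in(0,\infty)$. Uniformly over networks with this pattern and $\rho_H\le\rho$, and over sets $A$,*
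$$\sigma_A(\infty)-\sigma_A\Big(\frac{c\mu n}{\ln n}\Big)=o(n).$$

### 3.2 Upper bound on the explosion time

A cascade that stays alive must keep infecting nodes. This gives an anytime lower bound on the influence that does not involve $n$.

**Proposition 2.** *Assume that $\rho_H\le\rho$ and that the mean delay is at most $\mu\in(0,\infty)$. For an integer $t\ge1$, let $D_t=\mathbb E[\min(D,t)]$. Then*
$$\sigma_A(2\mu t)\ge\frac{D_t\ln D_t}{2(1+\rho)} .$$

**Corollary 1.** *Consider a sequence of such cascades, with $\rho$ and $\mu$ fixed and $\liminf\sigma_A(\infty)/n>0$. If $\sigma_A(T_n)=o(n)$, then $T_n=o(n/\ln n)$.*

### 3.3 A matching network

**Definition 2.** *Let $\rho>1$, $c>0$, $w=\lceil(\ln n)/c\rceil$ and $L=\lfloor(n-1)/w\rfloor$. The* corridor $\mathcal C_n(\rho,c)$ *has a source $o$ and $L$ layers of $w$ nodes each. Every edge from $o$ to the first layer has hazard $\rho/\sqrt w$. Every edge from a layer to the next has hazard $\rho/w$. All other hazards vanish, and leftover nodes are isolated.*

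**Theorem 3.** *Fix $\rho>1$ and $0<c<I(\rho)$. The hazard radius of $\mathcal C_n(\rho,c)$ is at most $\rho$ and tends to $\rho$. There is $\eta>0$ such that, with probability tending to one, the cascade from $o$ infects at least $\eta w$ nodes in each of the layers $w,\dots,L$.*

Since $L\sim cn/\ln n$ and $c$ can be arbitrarily close to $I(\rho)$, Theorems 1 and 3 solve the extremal problem.

**Corollary 2.** *For fixed $\rho>1$, the supremum of $\mathbb E[D]$ over $n$-node networks with $\rho_H\le\rho$ and over sets of influencers is*
$$\big(I(\rho)+o(1)\big)\frac{n}{\ln n}.$$
*The same holds with a single influencer.*

**Remark.** The upper bounds apply to symmetric networks as well, but the corridor is directed. We do not determine the best constant among symmetric networks.

## 4 Application to particular contagion models

### 4.1 Fixed transmission pattern

For a fixed pattern, the function $\rho(s)$ of the corridor converges to $\rho\hat p(s)$. So does that of the complete graph with hazards $\rho/n$. The bound of [1] on the explosion time is therefore logarithmic for both networks. The corridor is far slower than this.

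**Corollary 3.** *Fix $\rho>1$, $0<c<I(\rho)$ and a pattern with finite mean and no atom at zero, for instance an exponential law. On $\mathcal C_n(\rho,c)$ we have $\liminf\sigma_{\{o\}}(\infty)/n>0$, and yet*
$$\max_v\sigma_{\{v\}}(T_n)=o(n)\qquad\text{for every }T_n=o(n/\ln n).$$

Thus Corollary 1 cannot be improved, even if the whole limiting function $\rho(s)$ is known and the influencer is chosen optimally.

### 4.2 Discrete-time Information Cascade

Here generation $t$ is infected at time $tT_0$, and the constant of Theorem 2 is exact.

**Corollary 4.** *Fix $\rho>1$ and $c>0$. Let $\Delta_n$ be the supremum of*
$$\frac1n\Big(\sigma_A(\infty)-\sigma_A\big(cT_0n/\ln n\big)\Big)$$
*over discrete-time cascades on $n$ nodes with $\rho_H\le\rho$. Then $\Delta_n\to0$ if $c>I(\rho)$, and $\liminf\Delta_n>0$ if $c<I(\rho)$.*

### 4.3 Critical networks

Inequality (2) can also be used with $m$ growing with $n$.

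**Corollary 5.** *Let $\theta\ge0$. If $\rho_H\le1+\theta n^{-1/3}$, then $\mathbb E[D]\le C_\theta\,n^{1/3}$ for every set of influencers, where $C_\theta$ depends only on $\theta$.*

This is a spectral counterpart of the diameter bound of [9]. It allows directions, weights and hubs, but it measures distances from a prescribed set, whereas [9] treats all clusters at once.

## 5 Conclusion

The hazard radius constrains the timing of a super-critical cascade from both sides, but on very different scales. For a fixed transmission pattern, the bound of [1] is logarithmic in $n$, while the best converse lies at the scale $n/\ln n$. For directed networks with independent transmissions, we found the exact constant for the number of generations and for the discrete-time saturation time. We leave open the exact constants for symmetric networks and for non-constant delays, as well as the correlated transmissions of the SIR model.

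## References

[1] K. Scaman, R. Lemonnier, N. Vayatis. Anytime influence bounds and the explosive behavior of continuous-time diffusion networks. *NIPS*, 2015.

[2] R. Lemonnier, K. Scaman, N. Vayatis. Tight bounds for influence in diffusion networks and application to bond percolation and epidemiology. *NIPS*, 2014.

[3] R. Lemonnier, K. Scaman, N. Vayatis. Spectral bounds in random graphs applied to spreading phenomena and percolation. arXiv:1603.07970.

[4] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[5] M. Gomez-Rodriguez, D. Balduzzi, B. Schölkopf. Uncovering the temporal dynamics of diffusion networks. *ICML*, 2011.

[6] A. D. Barbour. The duration of the closed stochastic epidemic. *Biometrika*, 1975.

[7] A. A. Lashari, A. Serafimović, P. Trapman. The duration of a supercritical SIR epidemic on a configuration model. arXiv:1805.05117.

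[8] P. Holme. Extinction times of epidemic outbreaks in networks. arXiv:1310.3932.

[9] A. Nachmias, Y. Peres. Critical random graphs: diameter and mixing time. *Ann. Probab.*, 2008.

[10] G. Grimmett. Bond percolation on subsets of the square lattice, and the threshold between one-dimensional and two-dimensional behaviour. *J. Phys. A*, 1983.

[11] Y. Kifer. A discrete-time version of the Wentzell–Freidlin theory. *Ann. Probab.*, 1990.

[12] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[13] T. Ando. Structure of operators with numerical radius one. *Acta Sci. Math. (Szeged)*, 1973.

[14] D. Clancy. Persistence time of SIS infections in heterogeneous populations and networks. *J. Math. Biol.*, 2018.

---

## Mathematical Arguments

Write $\operatorname{logit}x=\ln(x/(1-x))$. The function $K$ is continuous, $K(0,h)=h$, and for $h>0$,
$$\partial_hK=\Big(1-\frac z{\phi(h)}\Big)_+,\qquad\partial_zK=-\big(\operatorname{logit}\phi(h)-\operatorname{logit}z\big)_+.\tag{3}$$
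The *cost* of a finite sequence $(a_j)$ in $[0,1]$ is $\sum_jK(a_j,\rho a_{j-1})$. We will also use the elementary inequality
$$x\ge1+\ln a-ae^{-x}\qquad(x\in\mathbb R,\ a>0).\tag{4}$$

### The extinction barrier: proof of Proposition 1

We have $I(\rho)\le I_1(\rho)=\rho$. By (3), for $b\le a$,
$$K(b,\rho a)\ge\int_b^a\big(\operatorname{logit}\phi(\rho x)-\operatorname{logit}x\big)_+dx.$$
The descending steps of a sequence from $1$ to $0$ cover $(0,1)$, and the integrand is positive exactly on $(0,\gamma)$. Summing over these steps gives the lower bound. ∎

### Upper bound on the number of generations: proof of Theorem 1

A *schedule* is a sequence of vectors $\mathbf 1=z(0)\ge z(1)\ge\dots\ge z(m)=0$ in $[0,1]^{\mathcal V}$. Its *action* is $J=\sum_vJ_v$, where
$$J_v=\sum_{j=1}^mK\big(z_v(j),\kappa_v(j)\big),\qquad\kappa(j)=Hz(j-1).$$
Step 1 constructs a schedule with $J\le nI_m(\rho)$. Steps 2 and 3 show that $\mathbb E[D]\ln(\mathbb E[D]/m)\le J$ for every schedule.

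#### Step 1: a schedule of small action

For $\lambda,h\ge0$, let
$$G(\lambda,h)=-\ln\big(1-\phi(\lambda)\phi(h)\big),\qquad\zeta(\lambda,h)=\partial_\lambda G=\frac{\phi(h)e^{-\lambda}}{1-\phi(\lambda)\phi(h)}.$$
For $h>0$ we have $\operatorname{logit}\zeta=\operatorname{logit}\phi(h)-\lambda$. Hence $\zeta$ is non-increasing in its first argument and non-decreasing in its second. Direct substitution gives
$$K(\zeta(\lambda,h),h)=G(\lambda,h)-\lambda\zeta(\lambda,h),\qquad\partial_hG=\zeta(h,\lambda)=1-\frac{\zeta(\lambda,h)}{\phi(h)},\tag{5}$$
where the last equality requires $h>0$.

**Lemma 1.** *Let $\lambda_0,h_0>0$. Let $G_0$, $e$ and $e'$ be the values of $G$, $h\partial_hG$ and $\lambda\partial_\lambda G$ at $(\lambda_0,h_0)$. If $\alpha,\beta>0$ and $\alpha+\beta=2$, then for all $\lambda,h\ge0$,*
$$G(\lambda,h)\le G_0+\frac e2\Big(\frac{h^2}{\alpha h_0^2}-\beta\Big)+\frac{e'}2\Big(\frac{\lambda^2}{\beta\lambda_0^2}-\alpha\Big).$$

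*Proof.* We first show that $g(u_1,u_2)=\ln G(\exp u_1,\exp u_2)$ is concave, by the classical method for quasi-arithmetic means [12].

Let $\ell(u)=-\ln\phi(\exp u)$. Since $\phi(G)=\phi(\lambda)\phi(h)$, we have $\ell(g)=\ell(u_1)+\ell(u_2)$. With $x=\exp u$ and $y=\exp(x)-1$, one computes $\ell'=-x/y<0$ and
$$\frac{\ell\,\ell''}{\ell'^2}=y\ln\Big(1+\frac1y\Big)\cdot\Big(\frac1{\phi(x)}-\frac1x\Big).$$
Both factors are positive and increasing. For the second, the derivative in $x$ is $x^{-2}-(2\sinh(x/2))^{-2}>0$.

So $\ell''>0$, and with $Q=\ell'^2/\ell''$, the ratio $Q/\ell$ is decreasing. As $g\le u_i$, we get $Q(u_i)\le\ell(u_i)Q(g)/\ell(g)$, and hence $Q(u_1)+Q(u_2)\le Q(g)$.

Differentiate $\ell(g)=\ell(u_1)+\ell(u_2)$ twice in a direction $(d_1,d_2)$. This gives
$$\ell'(g)\,\ddot g=\sum_i\ell''(u_i)d_i^2-\frac{\big(\sum_i\ell'(u_i)d_i\big)^2}{Q(g)},$$
which is nonnegative by the Cauchy–Schwarz inequality. Thus $\ddot g\le0$.

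By continuity we may assume $\lambda,h>0$. Put $X=h/h_0$, $Y=\lambda/\lambda_0$, $\xi=e/G_0$ and $\xi'=e'/G_0$. Concavity of $g$ gives $G(\lambda,h)\le G_0X^\xi Y^{\xi'}$. Moreover $\xi,\xi'\in[0,1]$, because $G$ is increasing and concave in each variable and vanishes on the axes. It remains to check that
$$X^\xi Y^{\xi'}\le1+\frac\xi2\Big(\frac{X^2}\alpha-\beta\Big)+\frac{\xi'}2\Big(\frac{Y^2}\beta-\alpha\Big).$$
The left side is convex in $(\xi,\xi')$ and the right side is affine, so it suffices to check the corners of $[0,1]^2$. There the inequality reads
$$1\le1,\qquad X\le\frac\alpha2+\frac{X^2}{2\alpha},\qquad Y\le\frac\beta2+\frac{Y^2}{2\beta},\qquad XY\le\frac{X^2}{2\alpha}+\frac{Y^2}{2\beta}.$$
These follow from the arithmetic–geometric mean inequality and $\alpha\beta\le1$. ∎

The next lemma says that homogeneous networks are the most expensive to extinguish. A comparison in the same spirit, for SIS epidemics with heterogeneous susceptibility or infectivity, appears in [14]. Inequality (6) below is a diagonal form of Ando's factorization [13].

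**Lemma 2.** *If $\rho_H\le\rho$, some schedule has action $J\le nI_m(\rho)$.*

*Proof.* We may assume $\rho_H<\rho$. The general case follows by scaling $H$, since the set of schedules is compact and the action is continuous.

*Weights.* Applying the Perron–Frobenius theorem to each component of $H+H^\top$ gives a positive vector $y$ with $(H+H^\top)y<2\rho y$ in every coordinate. Choose
$$\alpha_v>\frac{(Hy)_v}{\rho y_v},\qquad\beta_v>\frac{(H^\top y)_v}{\rho y_v},\qquad\alpha_v+\beta_v=2.$$
By Cauchy–Schwarz, $(Hz)_v^2\le\rho\alpha_vy_v\sum_uH_{vu}z_u^2/y_u$ for any vector $z$. Therefore
$$\sum_v\frac{(Hz)_v^2}{\alpha_v}\le\rho^2\sum_v\beta_vz_v^2.\tag{6}$$

*The scalar minimizer.* Let $(a_j)$ attain the minimum in (1). Put $h_j=\rho a_{j-1}$ and $K_j=K(a_j,h_j)$. The following hold for $1\le j<m$.

- $a_j>0$. Otherwise, set all terms after the first zero to zero, which does not increase the cost. Raising the first zero slightly then lowers the cost, since $\partial_zK(0^+,h)=-\infty$ for $h>0$.
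- $a_j<\phi(h_j)$. This holds for $j=m$. If it holds for $j+1$ but not for $j$, then by (3), lowering $a_j$ slightly lowers the cost.
- $a_j<a_{j-1}$. Otherwise, delete $a_j$ and append a zero. This removes the term $K_j>0$ and increases no other term.

Let $x_j=1-a_j/\phi(h_j)>0$, so that $x_m=1$. For $1\le j<m$, let $\lambda_j=\rho x_{j+1}$. By (3) and (5), stationarity in $a_j$ gives
$$a_j=\zeta(\lambda_j,h_j),\qquad x_j=\zeta(h_j,\rho x_{j+1}).$$
Since $h_j$ decreases and $x_{m-1}\le x_m$, backward induction shows that $x_j$ is non-decreasing. Hence $\lambda_j/a_j$ is non-decreasing.

Put $e_j=x_jh_j$, and note that $\lambda_ja_j=e_{j+1}$. At the point $(\lambda_j,h_j)$, the quantities of Lemma 1 are therefore
$$G_0=K_j+e_{j+1},\qquad e=e_j,\qquad e'=e_{j+1}.$$

*The schedule.* Let $z(0)=\mathbf1$ and $z(m)=0$. For $1\le j<m$, let $z_v(j)$ be the unique solution $z\in[0,1]$ of
$$z=\zeta\big(\beta_v\lambda_jz/a_j,\ \kappa_v(j)\big).$$
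This solution is non-decreasing in $\kappa_v(j)$ and non-increasing in $\lambda_j/a_j$. By induction, $z(j)\le z(j-1)$, so $z$ is a schedule.

Apply (5) and Lemma 1 with $\lambda=\beta_v\lambda_jz_v(j)/a_j$ and $h=\kappa_v(j)$. Since $\lambda z_v(j)=e_{j+1}\beta_vz_v(j)^2/a_j^2$, we obtain
$$K\big(z_v(j),\kappa_v(j)\big)\le K_j+\frac{e_j}2\Big(\frac{\kappa_v(j)^2}{\alpha_vh_j^2}-\beta_v\Big)-\frac{e_{j+1}\beta_v}2\Big(\frac{z_v(j)^2}{a_j^2}-1\Big).$$
Define
$$R_j=\frac{e_j}2\sum_v\beta_v\Big(\frac{z_v(j-1)^2}{a_{j-1}^2}-1\Big),$$
so that $R_1=0$. Summing over $v$ and using (6), a step $j<m$ contributes at most $nK_j+R_j-R_{j+1}$ to the action.

For the last step, $K_m=h_m=e_m$, and the contribution is
$$\sum_v\kappa_v(m)\le\frac{e_m}2\sum_v\Big(\frac{\kappa_v(m)^2}{\alpha_vh_m^2}+\alpha_v\Big)\le R_m+nK_m .$$
The sum of these bounds telescopes to $nI_m(\rho)$. ∎

#### Step 2: one damped cascade for each deadline

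Fix a schedule. Extend it by $z(j)=\mathbf1$ for $j<0$ and $z(j)=0$ for $j>m$. Give the nodes independent uniform marks $U_v\in(0,1)$, independent of the edges.

For $k\ge m$, the *damped cascade $k$* starts from $S_0^k=A$. A node $v$ not yet infected joins $S_t^k$ if it has an open edge from $S^k_{t-1}$ and $U_v>z_v(k-t)$. All damped cascades use the same edges and marks. We call $z_v(k-t)$ the *level* of $v$ at step $t$. Levels rise with $t$, so a node that resists once resists forever.

Two properties will be used.

**(P1)** $S_t^k=S_t$ for $t\le k-m$, and $S_k^k=\emptyset$.

**(P2)** For each node $u$ and integer $j$, at most one $k$ satisfies $u\in S^k_{k-j}$.

The first is immediate. For the second, the step at which $u$ is infected is the least length of an open path $v_0\in A,v_1,\dots,v_t=u$ with $U_{v_i}>z_{v_i}(k-i)$ for all $i$. This length is non-increasing in $k$. So $k$ minus this length is strictly increasing wherever the length is finite.

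Consider a trajectory $(s_t)$ of generations with $s_0=A$, and a node $v\notin A$. Put
$$b_t=\sum_{u\in s_{t-1}}H_{uv},\qquad B=\sum_tb_t,\qquad\pi_t=e^{-b_1-\dots-b_{t-1}}\phi(b_t).$$
The event that a cascade follows $(s_t)$ is an intersection, over $v\notin A$, of conditions on the incoming edges and the mark of $v$. Its probability is thus $\prod_vp_v$ for the original cascade and $\prod_vq_v$ for the damped one, where
$$(p_v,q_v)=\begin{cases}\big(\pi_t,\ (1-z_v(k-t))\pi_t\big)&\text{if }v\in s_t,\\[2pt]\big(e^{-B},\ e^{-B}+\sum_tz_v(k-t)\pi_t\big)&\text{if }v\text{ is never infected.}\end{cases}$$
Let $\Lambda_v^k=\ln(q_v/p_v)$, evaluated on the trajectory $S^k$. Set $\Lambda_v^k=0$ for $v\in A$, and $\Lambda^k=\sum_v\Lambda_v^k$.

If $D\le k-m$, every $\Lambda_v^k$ vanishes. If $D>k-m$, then by (P1) the damped cascade has between $k-m+1$ and $k$ nonempty generations. Changing measure gives
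$$\mathbb E\big[e^{-\Lambda^k};\,D>k-m\big]\le\mathbb P(k-m<D\le k).$$
Hence $X=\sum_{k\ge m}e^{-\Lambda^k}\mathbb 1_{\{D>k-m\}}$ satisfies $\mathbb E[X]\le m$. Exactly $D$ values of $k\ge m$ satisfy $D>k-m$. By (4), for every $a>0$,
$$\sum_k\Lambda^k\ge D(1+\ln a)-aX.\tag{7}$$

#### Step 3: the total cost of all deadlines

Consider a finite list of items, each with a hazard $b\ge0$ and a level in $[0,1]$. Items are open independently, with probability $\phi(b)$. Let $M$ be the lowest level of an open item, with $M=1$ if none is open. Let $B$ be the total hazard and $N=\mathbb E[M]$. The *entropy* of the list is
$$C=\mathbb E[(1-M)\ln(1-M)]+N\ln(Ne^B).$$
The empty list has entropy $0$. Define $c_1(B)=1$ and, for $z<1$,
$$c_z(B)=z-y\ln(1+z/y),\qquad y=(1-z)e^{-B}.$$
This function is nonnegative and non-decreasing in $B$.

**Lemma 3.** *(a) Adding an item of hazard $b$ and level $z$ to any list of total hazard $B$ increases the entropy by at most $\int_B^{B+b}c_z$.*

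*(b) For all $h,\lambda\ge0$,*
$$\int_0^hc_z\le zh+K(z,\lambda)-\lambda(1-z)\phi(h).$$

*Proof.* (a) Let the hazard $b$ of the new item grow continuously, and let $M,N,B$ refer to the current list. For a fixed function $f$, we have $\frac d{db}\mathbb Ef(M)=\mathbb E[f(M\wedge z)-f(M)]$. Therefore
$$\frac{dC}{db}=N-\mathbb E[f(M)-f(M\wedge z)],\qquad f(x)=(1-x)\ln(1-x)+(1+\ln N+B)x.$$
If $z=1$, this equals $N\le1$.

Let $z<1$. The function $f$ is convex, and $\vartheta=f'(z)=\ln(N/y)\ge0$ because $N\ge e^{-B}$. The event that no item is open contributes $e^{-B}(f(1)-f(z))=y(1+\vartheta)$ to the expectation. By convexity, its complement contributes at least
$$\vartheta\,\mathbb E[(M-z)_+;\text{ some item is open}]\ge\vartheta\,(N-z-y)_+.$$
Thus
$$\frac{dC}{db}\le N-y-\max(y,N-z)\ln(N/y).$$
As a function of $N$, the right side has derivative $1-y/N\ge0$ on $[y,y+z]$. For $N\ge y+z$, its derivative is
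$$z/N-\ln(N/y)\le1-y/N-\ln(N/y)\le0.$$
Its maximum is therefore attained at $N=y+z$, where it equals $c_z(B)$.

(b) The case $z=1$ is an equality. For $z<1$, changing variables from $B$ to $y$ gives
$$\int_0^hc_z-zh+\lambda(1-z)\phi(h)=\int_{(1-z)e^{-h}}^{1-z}\Big(\lambda-\ln\big(1+\tfrac zy\big)\Big)dy\le\int_0^{1-z}\Big(\lambda-\ln\big(1+\tfrac zy\big)\Big)_+dy.$$
The last integral vanishes at $\lambda=0$, and its derivative in $\lambda$ is $(1-z/\phi(\lambda))_+$. By (3), it equals $K(z,\lambda)$. ∎

For $1\le j\le m$, let $\mathcal V_j$ be the set of endpoints $u_j$ of open self-avoiding paths $u_m\to u_{m-1}\to\dots\to u_j$ with $U_{u_i}>z_{u_i}(i)$ for all $j\le i\le m$. The path may start anywhere. Dropping its first node and shifting the indices shows that
$$\mathcal V_1\subseteq\dots\subseteq\mathcal V_m=\mathcal V.$$
Define
$$W_v=\sum_k\Lambda_v^k+\sum_{j=1}^m\Big(\kappa_v(j)\mathbb 1_{\{v\in\mathcal V_j\}}-z_v(j-1)\sum_{u\in\mathcal V_j}H_{uv}\Big).$$
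Because $\kappa(j)=Hz(j-1)$, the added terms cancel when summed over $v$:
$$\sum_vW_v=\sum_k\Lambda^k.\tag{8}$$
Let $\mathcal F_v$ be generated by the states (open or not) of all edges except those entering $v$, and by all marks except $U_v$. Let $d_v=\sum_u(H_{uv}+H_{vu})$.

**Lemma 4.** *For every node $v$,*
$$\mathbb E[W_v\mid\mathcal F_v]\le J_v\qquad\text{and}\qquad|W_v|\le m\big(d_v-\ln(1-U_v)\big).$$

*Proof.* Let $\mathcal V_j^v\subseteq\mathcal V_j$ be the analogous sets in the network with $v$ deleted. They are nested and $\mathcal F_v$-measurable. Put $g_j=\sum_{u\in\mathcal V_j^v}H_{uv}$. We claim that
$$\sum_k\mathbb E[\Lambda_v^k\mid\mathcal F_v]\le\sum_{j=1}^m\int_0^{g_j}c_{z_v(j-1)}.\tag{9}$$
This is trivial for $v\in A$, so let $v\notin A$.

Run the damped cascade $k$ with $v$ deleted. It is $\mathcal F_v$-measurable, and it agrees with $S^k$ until $v$ is infected. For each node $u$ that it infects, say at step $k-j$ with $j\ge1$, create an item of hazard $H_{uv}$ and level $z_v(j-1)$. The item is open when the edge $(u,v)$ is open.

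With $M,N,B$ defined for this list, $v$ is infected in $S^k$ if and only if $U_v>M$. In that case $\Lambda_v^k=\ln(1-M)$, and otherwise $\Lambda_v^k=\ln(Ne^B)$. Hence $\mathbb E[\Lambda_v^k\mid\mathcal F_v]$ is the entropy of the list.

Order the nodes $u\ne v$ so that each $\mathcal V_j^v$ is an initial segment. Give them consecutive intervals $P_u\subset\mathbb R_+$ of lengths $H_{uv}$, starting at $0$. This order does not depend on $k$. Build each list in this order. When $u$ is added, the hazard already in the list is at most the left endpoint of $P_u$. By Lemma 3(a) and the monotonicity of $c_z$, the item of $u$ adds at most $\int_{P_u}c_{z_v(j-1)}$ to the entropy.

If $j>m$, this bound is zero. If $j\le m$, tracing the infection of $u$ back to step $k-m$ shows that $u\in\mathcal V_j^v$. By (P2), applied with $v$ deleted, each pair $(u,j)$ occurs for at most one $k$. Summing over $k$ proves (9).

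For $2\le j\le m$, the node $v$ lies in $\mathcal V_{j-1}$ if and only if $U_v>z_v(j-1)$ and $v$ has an open edge from $\mathcal V_j^v$. So
$$\mathbb P(v\in\mathcal V_{j-1}\mid\mathcal F_v)=(1-z_v(j-1))\,\phi(g_j).$$
By Lemma 3(b) with $\lambda=\kappa_v(j-1)$, term $j$ of (9) is at most
$$z_v(j-1)g_j+K\big(z_v(j-1),\kappa_v(j-1)\big)-\kappa_v(j-1)\,\mathbb P(v\in\mathcal V_{j-1}\mid\mathcal F_v).$$
Term $1$ equals $z_v(0)g_1$. Finally, $0=K(z_v(m),\kappa_v(m))-\kappa_v(m)\mathbb 1_{\{v\in\mathcal V_m\}}$. Adding these relations and using $g_j\le\sum_{u\in\mathcal V_j}H_{uv}$ gives the first assertion.

For the second, suppose that $v$ is infected in $S^k$. Then $\ln(1-U_v)\le\Lambda_v^k\le0$, and by (P2) at most $m$ such terms are nonzero. Suppose instead that $v$ is not infected. Since $N$ is at most the probability that no item of level zero is open, $\Lambda_v^k=\ln(Ne^B)$ lies between $0$ and the total hazard of the items of positive level. By (P2), each $u$ has positive level for at most $m$ values of $k$, so these terms sum to at most $m\sum_uH_{uv}$. Together with $\kappa_v(j)\le\sum_uH_{vu}$, this gives
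$$m\ln(1-U_v)-md_v\le W_v\le md_v.\qquad∎$$

*Proof of Theorem 1.* Use the schedule of Lemma 2, and take expectations in (7) with $a=\mathbb E[D]/m$. By (8) and Lemma 4,
$$\mathbb E[D]\ln\frac{\mathbb E[D]}m\le\sum_v\mathbb E[W_v]\le J\le nI_m(\rho).$$
For fixed $m$, this yields $\mathbb E[D]\le(I_m(\rho)+o(1))\,n/\ln n$. Letting $m\to\infty$ gives the last claim. ∎

### Upper bound on the saturation time: proof of Theorem 2

Choose $c'<c$, $m$ and $\delta\in(0,1)$ with $I_m(\rho)<(1-\delta)c'$. Let $t=\lfloor c'n/\ln n\rfloor$, and use the schedule of Lemma 2. Fix a node $x$, and let $F$ be the event that $x$ belongs to a generation of index greater than $t$. We first show that $\mathbb P(F)=o(1)$ uniformly.

Let $F'$ be an increasing event of the open edges, and let $\omega_{uv}$ indicate that $(u,v)$ is open. The Efron–Stein inequality gives
$$\sum_v\mathbb E\operatorname{Var}(\mathbb 1_{F'}\mid\mathcal F_v)\le\sum_{u,v}\operatorname{Var}(\omega_{uv})\,\mathbb P\big((u,v)\text{ is pivotal for }F'\big)=\operatorname{Cov}\Big(\mathbb 1_{F'},\sum_{u,v}\omega_{uv}\Big).$$
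This is at most $\frac12\sqrt{\rho n}$, because $\operatorname{Var}(\sum\omega_{uv})\le\mathbf1^\top H\mathbf1\le\rho n$.

Now $\mathbb 1_F$ is the difference of the indicators of two increasing events: that $x$ is reached, and that it is reached within $t$ edges. Hence
$$\sum_v\mathbb E\operatorname{Var}(\mathbb 1_F\mid\mathcal F_v)\le2\sqrt{\rho n}.$$
Also $\sum_vd_v^2=\|(H+H^\top)\mathbf1\|_2^2\le4\rho^2n$, so Lemma 4 gives $\sum_v\mathbb E[W_v^2]=O(n)$.

For each $v$, split $\mathbb 1_F$ into $\mathbb P(F\mid\mathcal F_v)$ and the remainder. Lemma 4 controls the first part and Cauchy–Schwarz the second:
$$\sum_v\mathbb E[\mathbb 1_FW_v]\le\mathbb P(F)\,nI_m(\rho)+O(n^{3/4}).$$
On $F$ we have $D\ge t$. Multiply (7) by $\mathbb 1_F$, take $a=n^{1-\delta}$, and use (8). This gives
$$\mathbb P(F)\,\big((1-\delta)\,t\ln n-nI_m(\rho)\big)\le mn^{1-\delta}+O(n^{3/4}).$$
The bracket is at least a positive constant times $n$ for large $n$, so $\mathbb P(F)=o(1)$.

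Given the open edges, their delays are independent with law $p$. If $x\in S_0\cup\dots\cup S_t$, its infection time is bounded by a sum of at most $t$ such delays. By the law of large numbers, this sum exceeds $c\mu n/\ln n$ with probability $o(1)$, uniformly. Summing over $x$ proves the theorem. ∎

### Upper bound on the explosion time: proofs of Proposition 2 and Corollary 1

The idea that a long cascade cannot have many thin generations is also used in [9].

*Proof of Proposition 2.* For $v\notin S_0\cup\dots\cup S_{i-1}$, let $h_v^i=\sum_{u\in S_{i-1}}H_{uv}$. Let $\Gamma_i$ be the sum of $h_v^i$ over these nodes. Then $\mathbb P(D=i)=\mathbb E[e^{-\Gamma_i};D\ge i]$. Apply (4) with $a=D_t$ on each event $\{D\ge i\}$, for $1\le i\le t$. Summing gives
$$\sum_{i=1}^t\mathbb E[\Gamma_i]\ge D_t\ln D_t .$$
Given the earlier generations, $v$ joins $S_i$ with probability $\phi(h_v^i)$. Moreover $h\le(1+h)\phi(h)$. With $S=S_0\cup\dots\cup S_t$, it follows that
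$$\sum_{i=1}^t\mathbb E[\Gamma_i]\le\mathbb E\sum_{i=1}^t\sum_{v\in S_i}(1+h_v^i)\le\mathbb E\big[|S|+\mathbf1_S^\top H\mathbf1_S\big]\le(1+\rho)\,\mathbb E|S|.$$
Finally, Markov's inequality along a shortest open path gives $\sigma_A(2\mu t)\ge\mathbb E|S|/2$. ∎

*Proof of Corollary 1.* Suppose that $T_n\ge\epsilon n/\ln n$ along a subsequence, for some $\epsilon>0$. Put $t=\lfloor T_n/(2\mu)\rfloor$. Then $\mathbb E|S|\le2\sigma_A(T_n)=o(n)$. Since $\sigma_A(\infty)\le\mathbb E|S|+n\,\mathbb P(D>t)$, the probability $\mathbb P(D>t)$ stays bounded away from zero. So $D_t=\Omega(n/\ln n)$, and Proposition 2 gives $\sigma_A(T_n)=\Omega(n)$, a contradiction. ∎

### The matching network: proof of Theorem 3

The nonzero blocks of $H$ have operator norm $\rho$ and occupy distinct block rows and block columns. Hence $\rho_H\le\|H\|_2=\rho$. Testing with the indicator vector of the union of the layers gives $\rho_H\ge\rho(L-1)/L$.

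Let $Z_i$ be the fraction of layer $i$ that is eventually infected. This is a Markov chain, in which $wZ_{i+1}$ is binomial with parameters $w$ and $\phi(\rho Z_i)$. Chernoff's bound gives
$$\mathbb P(Z_{i+1}=b\mid Z_i=a)\le e^{-wK(b,\rho a)}.\tag{10}$$
Fix $c'\in(c,I(\rho))$. As $K(\gamma,\rho\gamma)=0$, we can choose $\eta\in(0,\gamma/2)$ such that
$$K\big(\gamma-\eta,\rho(\gamma+\eta)\big)+\rho\eta\le I(\rho)-c'.$$

*Descents are costly.* Any sequence that starts at or above $\gamma-\eta$ and ends at or below $\eta$ has cost at least $c'$. To see this, lower its first term to $\gamma-\eta$, which does not increase its cost. Prepend the iterates of $a\mapsto\phi(\rho a)$ from $1$, until they are below $\gamma+\eta$. Then append $0$. These additions cost at most $I(\rho)-c'$, and the resulting sequence costs at least $I(\rho)$.

*Lingering is costly.* On $[\eta,\gamma-\eta]$ we have $\phi(\rho a)-a\ge\nu$ for some $\nu>0$. A sequence of $r$ steps within this interval thus satisfies $\sum_j(\phi(\rho a_{j-1})-a_j)\ge r\nu-1$. Pinsker's inequality gives $K(z,h)\ge2(\phi(h)-z)_+^2$, so the sequence costs at least $2(r\nu-1)_+^2/r$. Fix $r$ so that this is at least $c'$.

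By (10), the probability that some stretch of at most $r+1$ steps of the chain has cost at least $c'$ is at most
$$L(r+1)(w+1)^{r+2}e^{-c'w}\le n^{1-c'/c+o(1)}=o(1).$$
Outside this event, the chain never falls to $\eta$ or below after reaching $[\gamma-\eta,1]$. Indeed, the first such descent, taken from the last preceding visit to $[\gamma-\eta,1]$, would either have at most $r+1$ steps or linger for $r$ steps.

*The start.* With probability tending to one, $wZ_1\ge\sqrt w/2$. By concavity, there is $\nu'>0$ with $\phi(\rho a)\ge(1+2\nu')a$ for $0<a\le\gamma-\eta$. For such $a$, Chebyshev's inequality gives
$$\mathbb P\big(Z_{i+1}<(1+\nu')a\mid Z_i=a\big)\le\frac{\rho}{\nu'^2wa}.$$
As long as the chain grows by a factor of at least $1+\nu'$ per step, these bounds decrease geometrically, and their sum is $O(w^{-1/2})$. So with probability tending to one, the chain reaches $[\gamma-\eta,1]$ within $O(\ln w)$ steps, which is fewer than $w$ for large $n$. ∎

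### Application to particular contagion models: proofs of Corollaries 3, 4 and 5

*Proof of Corollary 3.* Theorem 3 gives $\sigma_{\{o\}}(\infty)\ge(\eta-o(1))n$. Since $p$ has no atom at zero, there is $s>0$ with $\rho\hat p(s)\le e^{-1}$. We use a Laplace bound, as in [1]. From any node, the expected number of open paths with $i$ edges and total delay at most $T$ is at most
$$\sqrt w\,\rho^i\hat p(s)^ie^{sT}\le\sqrt w\,e^{sT-i}.$$
All these paths end in the same layer. Hence
$$\sigma_{\{v\}}(T)\le1+\sum_{i\ge1}\min\big(w,\sqrt w\,e^{sT-i}\big)\le1+w(sT+2).$$
This is $o(n)$ when $T=o(n/\ln n)$. ∎

*Proof of Corollary 4.* The case $c>I(\rho)$ is Theorem 2. If $c<I(\rho)$, take the corridor $\mathcal C_n(\rho,c')$ with $c<c'<I(\rho)$. No layer of index above $cn/\ln n$ is reached by time $cT_0n/\ln n$. By Theorem 3, these layers contribute at least $(\eta(1-c/c')-o(1))n$ to $\sigma_{\{o\}}(\infty)$. ∎

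*Proof of Corollary 5.* Let $r=\lceil n^{1/3}\rceil$ and $\rho=1+2\theta/r$, so that $\rho_H\le\rho$. Implied constants depend only on $\theta$. We exhibit a sequence showing that $I_{2r}(\rho)=O(r^{-2})$.

For the first $r$ steps, take $a_j=\phi(\rho a_{j-1})$, at no cost. Since $1/\phi(x)\ge1/x+1/2$, we have $1/a_j\ge1/(\rho a_{j-1})+1/2$. Thus $a_r\le2\rho^r/r=O(1/r)$.

Then take $a_{2r-i}=a_r(i/r)^2$ for $0\le i\le r$. In the step from $i$ to $i-1$, the arguments of $K$ satisfy
$$h=\rho a_ri^2/r^2,\qquad0\le h-z\le(2\theta+2)\,a_ri/r^2.$$
Bounding relative entropy by the $\chi^2$ divergence gives $K(z,h)\le e^h(h-z)^2/h=O(r^{-3})$. Summing over the $r$ steps gives $I_{2r}(\rho)=O(r^{-2})$.

By Theorem 1, $x=\mathbb E[D]/(2r)$ satisfies $x\ln x=O(n/r^3)=O(1)$. Hence $\mathbb E[D]=O(n^{1/3})$. ∎
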